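# Implicit Posteriors Can Beat Every Efficient Prescribed Posterior in PAC-Bayes Meta-learning, under Cryptographic Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An implicit posterior is given by a generator, whereas a prescribed posterior also comes with a density. We prove that this difference can decide whether a few-shot learner has a non-vacuous PAC-Bayes bound. Assuming subexponentially secure quadratic residuosity and indistinguishability obfuscation, we construct a synthetic environment of classification tasks for a model with about $n$ weights and a standard normal prior. A polynomial-time generator has KL divergence $\mathrm{polylog}(n)$ on every dataset, and certifies any constant error from $\mathrm{polylog}(n)$ shots. In contrast, every polynomial-size learner whose posterior density is efficiently computable, even up to an unknown normalising constant, needs KL divergence $n^{\Omega(1)}$ to beat random guessing by a constant. This holds for every efficient representation of hypotheses, after polynomially many meta-training tasks, and for every prior that is not fitted to the training set of the new task. The same lower-bound holds for the variational upper-bounds on the KL divergence that come from unbiased density estimators.

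## 1 Introduction

A learner that must solve a task from a handful of examples has little data to spare for testing itself. PAC-Bayes theory is attractive in this setting, because it bounds the error on unseen examples using only the training error and the Kullback-Leibler (KL) divergence from a posterior to a prior. In meta-learning, related tasks can also be used to choose the prior or the adaptation procedure [2–5].

The bound holds for all posteriors, but an algorithm can use only those that it can sample. The usual choices, such as Gaussian and Gibbs distributions, are *prescribed*: their densities are known, at least up to normalisation [6]. Nguyen, Do and Carneiro [1] proposed *implicit* task-specific posteriors instead, obtained by passing noise through a generator. Their algorithm, SImPa, aims to combine this extra expressiveness with a PAC-Bayes guarantee.

Their work leaves two questions open. The first is whether an implicit posterior can have a useful guarantee when its density cannot be evaluated. SImPa estimates the KL divergence from below with a learnt critic, while a guarantee needs an upper-bound. Its generator is also a Lipschitz map from 128 dimensions into a larger weight space, so its true divergence from a Gaussian prior is infinite. The second question is whether giving up the density gains anything. Diagonal Gaussians are restrictive, but one might expect a normalising flow, an energy-based model or a hierarchical variational family to match any generator.

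We answer both questions positively, under cryptographic assumptions and on a synthetic task environment. Our contributions are the following.

1. We separate implicit posteriors from all efficient prescribed posteriors (Theorem 2). The number of shots needed for a non-vacuous certificate is polylogarithmic in the dimension for the former and polynomial for the latter. The lower-bound allows any prior that does not use the new task's training set, including one that knows the task.
2. We give an unconditional test that explains the separation (Lemma 1). If a prescribed learner has small KL divergence, then any property of the task that strongly changes its output distribution can be detected in time exponential in that divergence.
3. We give a second separation, for task-dependent priors, that uses a standard assumption on pairings and no obfuscation (Theorem 3).

We also show that Theorem 2 needs a hardness assumption, and that its polylogarithmic divergence cannot be reduced to a logarithmic one.

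## 2 Related Work

PAC-Bayes meta-learning has mainly used Gaussian posteriors [3, 4] and Gibbs posteriors [5]. Singular posteriors can be treated by combining the KL divergence with a Wasserstein distance [7]. That approach changes the bound, whereas we keep the classical bound and compare the posteriors that efficient algorithms can produce.

Information-theoretic lower-bounds on the KL term are known for thresholds [8, 9]. They apply to implicit and prescribed posteriors alike, so they cannot separate the two. The computational difference between generating from a distribution and evaluating it goes back to Kearns et al. [10]. Hardness of evaluating one distribution does not answer our question, since a competing learner may choose another posterior, prior and hypothesis space.

The closest work is that of Bun et al. [11], who separate efficient private algorithms from efficient replicable ones; see also [12]. Their task is to output an encryption of the bit that the examples encrypt. Rerandomisation gives a private solution, whereas a replicable solution would allow decryption by comparing outputs. We borrow both ideas. However, success in their task is defined by a hidden plaintext, so there is no training error that the learner can compute, and their lower-bound concerns replicable algorithms. We treat classification with a computable loss, arbitrary efficient predictors, unnormalised densities and polynomially large KL divergence. Obfuscation has also been used to make generalisation hard to test [13].

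Several other ingredients are borrowed. Identifying a key from the behaviour of a predictor is the idea of traitor tracing, brought to private data analysis in [14]. Our obfuscation arguments use punctured programs [15] and hybrids over all inputs [16]. The test draws on the principle that importance sampling needs about $e^{\mathrm{KL}}$ samples [17], and on the overlap method for ratios of normalising constants [18].

## 3 Background

### 3.1 Tasks and learners

A task is a distribution $D$ over examples $(x,f(x))$ with binary labels. An *environment* first draws a public description, and then generates independent tasks [2]. All objects are indexed by a large even integer $n$. *Efficient* means computed by randomised circuits of size $\mathrm{poly}(n)$ that are fixed before the public description is drawn. *Negligible* means $n^{-\omega(1)}$.

An efficient *learner* has three efficient parts.

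- Meta-training maps the public description and $T=\mathrm{poly}(n)$ datasets from independent tasks to a meta-parameter $\theta$, which includes the public description.
- Adaptation receives $\theta$ and a training set $S\sim D^m$ from a new task, with $m\le\mathrm{poly}(n)$. It samples a bit string $w$ from a posterior $q(\cdot|S)$. We suppress $\theta$ in this notation.
- A predictor $h(x;\theta,w)$ outputs a label.

We write $\mathrm{err}_D$ and $\mathrm{err}_S$ for the true and empirical classification errors, averaged over the posterior where appropriate. A sampler may deviate from its nominal distribution by $2^{-n}$ in total variation. No experiment below draws more than $2^{n^\alpha}$ samples, where $\alpha<1$, so we omit these errors.

### 3.2 PAC-Bayes upper-bound for a single task

**Theorem 1** ([19]). *Let $m\ge8$, $\delta\in(0,1)$, and let the prior $P$ not depend on $S\sim D^m$. With probability at least $1-\delta$, every posterior $q$ satisfies*
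$$\mathrm{kl}\big(\mathrm{err}_S(q)\,\|\,\mathrm{err}_D(q)\big)\le\frac{\mathrm{KL}[q\|P]+\ln(2\sqrt m/\delta)}{m},$$
*where $\mathrm{kl}$ is the KL divergence between Bernoulli distributions.*

The *certificate* is the largest value of $\mathrm{err}_D(q)$ allowed by this inequality, with $\mathrm{KL}[q\|P]$ possibly replaced by an upper-bound.

### 3.3 Prescribed posteriors

We use a broad definition, since this strengthens the lower-bound.

**Definition.** A learner is *prescribed* if it comes with an efficient routine $X(S,w)$, which may use $\theta$ and returns a non-negative rational number, of one of the following two types.

- **(P1) Unbiased estimator:** $\mathbb E\,X(S,w)=q(w|S)$.
- **(P2) Approximate unnormalised density:** $X$ is deterministic, and $Z(S)q(w|S)\le X(S,w)\le2Z(S)q(w|S)$ for some unknown $Z(S)>0$.

The condition is required for all $w$, but only for those $(\theta,S)$ that can occur in the environment. Put $\bar X=X$ under (P1) and $\bar X=q(w|S)$ under (P2). The *complexity term* of the learner is
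$$\overline{\mathrm{KL}}(S;P)=\sum_w\mathbb E\left[\bar X(S,w)\ln\frac{\bar X(S,w)}{P(w)}\right].\tag{1}$$

Under (P2), and whenever the density is exact, (1) equals $\mathrm{KL}[q(\cdot|S)\|P]$. In general it is an upper-bound on that divergence, by Jensen's inequality. Every sampler admits the trivial estimator that checks whether a fresh draw equals $w$. Under (P1), the question is therefore how small (1) can be made.

**Remark 1.** The definition covers the following families, implemented in finite precision.

- Deterministic learners, and Gaussians, mixtures, autoregressive models and flows whose probabilities can be evaluated.
- Gibbs and energy-based posteriors with an efficient sampler.
- Langevin and diffusion samplers with a path-space KL term, by taking $w$ to be the whole trajectory.
- Hierarchical variational models [20] with an encoder $r$ that can be sampled and evaluated. Here $X=q(z,w|S)/r(z|w,S)$ with $z\sim r(\cdot|w,S)$, and (1) is the usual auxiliary-variable bound.
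- Semi-implicit models [21], where $X$ averages $q(w|z,S)$ over several draws of $z$.

The view of such bounds through unbiased density estimators follows [22].

### 3.4 Hardness assumptions

A *Blum modulus of length $\kappa$* is a product $N$ of two distinct random $\kappa/2$-bit primes congruent to $3$ modulo $4$. We write $\mathrm{QR}_N$ for the group of squares in $\mathbb Z_N^*$. It has index $4$ and does not contain $-1$.

**Assumption 1.** There is $\alpha\in(0,1)$ such that, for all large $\kappa$, no circuit of size $2^{\kappa^\alpha}$ has advantage above $2^{-\kappa^\alpha}$ in any of the following problems.

- *Quadratic residuosity* [23]. Distinguish $(N,t)$ from $(N,-t)$, where $N$ is a Blum modulus of length $\kappa$ and $t$ is uniform in $\mathrm{QR}_N$.
- *Indistinguishability obfuscation.* Distinguish $\mathcal O(A)$ from $\mathcal O(A')$, where the circuits $A,A'$ have the same polynomial size and compute the same function. Here $\mathcal O$ is a fixed randomised polynomial-time compiler that preserves the function computed.
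- *Puncturable pseudorandom function.* Distinguish $F(j)$ from a uniform string, for a fixed input $j$, given a punctured key that evaluates $F$ at all other inputs. The efficient function $F$ has a random key, and its inputs and outputs have at most $\kappa$ bits.

The third item follows from the first after decreasing $\alpha$ [25]. Subexponentially secure obfuscation is constructed in [24] from subexponential forms of four standard assumptions.

## 4 Methodology

### 4.1 The task environment

Let $k$ be the least power of two with $k\ge(\log_2n)^{2/\alpha}$. The obfuscator and the pseudorandom function use the parameter $\kappa=\lceil(2n)^{1/\alpha}\rceil$, so their distinguishing advantage is at most $2^{-2n}$.

The public description is a Blum modulus $N$ of length $n$. It defines two disjoint cosets, $C_0=\mathrm{QR}_N$ and $C_1=-\mathrm{QR}_N$.

A task $D_{F,b}$ is given by a random puncturable function $F:\{0,1\}^n\to\{0,1\}^k$ and a uniform bit $b$. A pair $(v,a)\in\{0,1\}^{n+k}$ is *valid* if $a=F(v)$. The task generates two visibly different kinds of examples.

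- With probability $1/k$, it generates a **key** $x=(c,\mathcal O(H_c))$ with label $0$. Here $c$ is a fresh uniform element of $C_b$. The circuit $H_c$ maps $u$ to $F(cu^2\bmod N)$ if $\gcd(u,N)=1$, and to $0^k$ otherwise.
- Otherwise, it generates a **lock** with a uniform label. A lock with label $1$ is a fresh obfuscation of the circuit accepting exactly the valid pairs. A lock with label $0$ is a fresh obfuscation of the circuit accepting nothing.

Before obfuscation, these circuits are padded to a common polynomial size, large enough for the variants in Appendix A.3. Labels are functions of the inputs. Tasks and examples can be generated efficiently from $N$ without its factors.

The base model has weights $w\in\mathbb R^{n+k}$ and the prior $\mathcal N(0,I)$. Let $\sigma_j(w)=\mathbb 1\{w_j<0\}$. The model predicts $0$ on a key, and on a lock it returns the output of that lock on $\sigma(w)$.

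### 4.2 Learning with an implicit task-specific posterior

**Algorithm 1** (adaptation to a dataset $S$).

1. If $S$ has no key $(c,H)$ with $\gcd(c,N)=1$, return $w\sim\mathcal N(0,I)$.
2. Otherwise, take the first such key as the parameter of the generator.
3. Draw the latent noise: $u$ uniform in $\mathbb Z_N^*$ and $\xi\sim\mathcal N(0,I_{n+k})$.
4. Put $\sigma=(cu^2\bmod N,\,H(u))$, and return $w$ with $w_j=(-1)^{\sigma_j}|\xi_j|$.

Malformed circuits are read as zero circuits, so the posterior $Q_S$ is defined for every dataset. Only the signs of $w$ matter. The algorithm is therefore also an efficient learner in the discrete sense of Section 3.1, with the uniform prior on $\{0,1\}^{n+k}$.

### 4.3 Separation from prescribed posteriors

**Theorem 2.** *Under Assumption 1, the environment of Section 4.1 has the following properties.*

*(i) For every $N$ and every dataset $S$, Algorithm 1 satisfies*
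$$\mathrm{KL}[Q_S\|\mathcal N(0,I)]\le(k+4)\ln2 .$$
*For every task, $\mathrm{err}_S(Q_S)=\mathrm{err}_D(Q_S)=0$ with probability at least $1-e^{-m/k}$.*

*(ii) Take any efficient prescribed learner. Let $P$ be any prior, possibly depending on the factors of $N$, on the meta-training and on the new task, but not on $S$. Except with negligible probability over $N$, the meta-training, the task and $S$,*
$$\mathrm{err}_D\big(q(\cdot|S)\big)\ \ge\ \frac12-\frac1k-\frac{10\,\overline{\mathrm{KL}}(S;P)}{n^\alpha}.\tag{2}$$

*Proof sketch.* Part (i) is a counting argument. Part (ii) has three steps. First, a prescribed learner with complexity term well below $K$ yields a test of size $e^{O(K)}\mathrm{poly}(n)$ that detects large changes in its output distribution (Appendix A.2). Second, an accurate hypothesis from any efficient learner reveals the hidden bit $b$ to someone who knows $F$ and the factors of $N$ (Appendix A.3). The output distributions for $b=0$ and $b=1$ are therefore far apart. Third, the test does not need the factors, so it would decide quadratic residuosity (Appendix A.4).

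The construction uses two levels of security. Valid pairs can be guessed in time about $2^k$, as the small divergence in (i) requires. The bit $b$ stays hidden up to time $2^{n^\alpha}$, even from someone who knows $F$. This is why the lower-bound can be so much larger than $k$. ∎

**Corollary 1.** *In the setting of Theorem 2, let $m\ge8$. With probability at least $1-e^{-m/k}$, the certificate of Algorithm 1 is at most*
$$\frac{(k+4)\ln2+\ln(2\sqrt m/\delta)}{m}.$$
*With probability at least $1-\delta-n^{-\omega(1)}$, the certificate of an efficient prescribed learner, computed from (1), is at least $1/2-1/k-10m/n^\alpha$.*

*Proof.* The first claim follows from $\mathrm{kl}(0\|p)\ge p$. For the second, if $\overline{\mathrm{KL}}\ge m$, the certificate is at least $1-1/e>1/2$. Otherwise apply (2), noting that the certificate is at least the true error with probability $1-\delta$. ∎

For fixed $\delta$, Algorithm 1 thus certifies any constant error from $O(k)=\mathrm{polylog}(n)$ shots. A prescribed learner needs $\Omega(n^\alpha)$ shots to certify error $0.4$, even though we charge it nothing for its meta-training.

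**Remark 2.** Taking $P=\mathbb E_S\,q(\cdot|S)$ in (2) gives a statement about memorisation. An efficient learner of type (P2) with expected error at most $0.4$ has mutual information $\Omega(n^\alpha)$ between $S$ and $w$, conditionally on $\theta$ and the task.

### 4.4 A separation without obfuscation

If the implicit learner may also be compared with a task-dependent prior, a simpler construction is available.

**Assumption 2** (subexponential SXDH; see [24]). There are efficient groups $\mathbb G_1,\mathbb G_2,\mathbb G_T$ of $n$-bit prime order $r$, with generators $g_1,g_2$ of the first two and an efficient non-degenerate bilinear map $e:\mathbb G_1\times\mathbb G_2\to\mathbb G_T$. For some $\alpha\in(0,1)$ and $i=1,2$, no circuit of size $2^{n^\alpha}$ distinguishes $(g_i^a,g_i^s,g_i^{as})$ from $(g_i^a,g_i^s,g_i^z)$, for uniform $a,s,z$, with advantage above $2^{-n^\alpha}$.

**Theorem 3.** *Under Assumption 2, there is an environment of balanced binary tasks with the following properties.*

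*(i) There are an efficient implicit learner and a task-dependent prior such that, whenever $S$ contains a positive example, the KL divergence is zero and the true error is at most $1/r$.*

*(ii) Every efficient prescribed learner whose expected error tends to zero has $\mathbb E\,\overline{\mathrm{KL}}(S;P)=\Omega(n^\alpha)$. This holds for every prior $P$ that may depend on $\theta$ and the task, but not on $S$.*

The proof is in Appendix C.

## 5 Discussion

The following proposition, proved in Appendix D, limits how far Theorem 2 can be improved. Its first part uses selection from prior samples, in the spirit of [26].

**Proposition 1.**

*(a) Let $P$ have an efficient sampler and efficiently computable probabilities, and fix an efficient deterministic predictor. For every power of two $L$, there is a learner satisfying (P1), with circuits of size $L\cdot\mathrm{poly}(n,\log L)$, such that for all datasets $S$ and all distributions $Q$,*
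$$\overline{\mathrm{KL}}(S;P)\le\ln L,\qquad \mathrm{err}_S(q)\le2\,\mathrm{err}_S(Q)+\exp\!\big(-\tfrac L4e^{-2\mathrm{KL}[Q\|P]}\big).$$

*(b) If $\mathsf P=\mathsf{NP}$, every efficient learner has a routine of type (P1) with $\overline{\mathrm{KL}}(S;P)\le\mathrm{KL}[q(\cdot|S)\|P]+1$ for every prior.*

By (a), a posterior with zero training error and divergence $O(\log n)$ from such a prior can be matched by an efficient prescribed one, with complexity term $O(\log n)$ and negligible training error. Hence $k$ cannot be reduced to $O(\log n)$. For the same reason, Theorem 2 cannot extend to all learners of quasi-polynomial size. By (b), an unconditional separation of this form would prove $\mathsf P\ne\mathsf{NP}$.

The results have two further limitations. First, the environments are synthetic. They show that no efficient method can always replace implicit posteriors by prescribed ones, but they do not measure the gap on natural data or justify a critic's estimate of the KL term.

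Second, the comparison concerns KL bounds whose prior does not use $S$. It does not cover validation sets, priors fitted to part of $S$, or sample compression. A restriction of this kind is necessary, since $O(\epsilon^{-2}\ln(1/\delta))$ held-out examples estimate the error of any learner to within $\epsilon$.

## 6 Conclusion

Under subexponential hardness assumptions, there are tasks on which an implicit posterior has a rigorous few-shot PAC-Bayes certificate that no efficient prescribed posterior can approach with a prior independent of its training set. This gives a formal justification for the modelling choice of [1]. It also suggests a way to obtain guarantees for generators: design them so that a lower-bound on their entropy holds for every value of their parameters. Whether the same separation occurs for natural task families remains open.

## Appendix A: Proof of Theorem 2

### A.1 The implicit posterior

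If Algorithm 1 returns a draw from the prior, the divergence is zero. Otherwise, the magnitudes $|w_j|$ are independent of the signs and have the same distribution as under the prior. Hence
$$\mathrm{KL}[Q_S\|\mathcal N(0,I)]=(n+k)\ln2-\mathrm{Ent}(\sigma),$$
where $\mathrm{Ent}$ is the Shannon entropy. Whatever the circuit $H$ is, the first $n$ bits of $\sigma$ are uniform on a coset of $\mathrm{QR}_N$. Both factors of $N$ exceed $2^{n/2-1}$, so this coset has at least $2^{n-4}$ elements. This proves the bound on the divergence.

A training set contains a key with probability at least $1-e^{-m/k}$. In that case $\sigma$ is always a valid pair, and the base model classifies every example of the task correctly. This proves (i).

### A.2 A test built from a prescribed learner

Put $K=n^\alpha/20$. Fix a prescribed learner, its meta-parameter and a prior $P$. Define the *light part* of the posterior by
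$$q^\circ(w|S)=\mathbb E\big[\bar X(S,w)\,\mathbb 1\{\bar X(S,w)\le e^KP(w)\}\big]\le q(w|S).$$
The quantity $x\ln(x/p)$ is at least $Kx$ when $x>e^Kp$, and is always at least $-p/e$. Summing over $w$ in (1) gives
$$1-\sum_wq^\circ(w|S)\le\frac{\overline{\mathrm{KL}}(S;P)+1}{K}.\tag{3}$$

**Lemma 1.** *Let $\mu,\mu'$ be distributions over datasets on which the routine $X$ is correct. Put*
$$M^\circ=\mathbb E_{S\sim\mu}\,q^\circ(\cdot|S),\qquad M'=\mathbb E_{S\sim\mu'}\,q(\cdot|S).$$
*There is a test of size $e^{7K}\mathrm{poly}(n)$, depending only on the learner, that receives $\theta$, independent datasets from $\mu$, and independent datasets from a second source. For large $n$, it has the following properties.*

*(a) If the second source is $\mu$, it accepts with probability at most $e^{-K}$.*

*(b) If the second source is $\mu'$, then for every set $B$ of hypotheses it accepts with probability at least $M^\circ(B)-2^{10}M'(B)-20e^{-K}$.*

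*Proof.* Let $R=\lceil e^K\rceil$ and $L=\lceil e^{3K}\rceil$. The test draws $S\sim\mu$ and $w\sim q(\cdot|S)$. It then takes $R$ batches of $L$ datasets from $\mu$, and one batch of $L$ datasets from the second source.

Each dataset $S'$ in a batch receives a score $Y$, computed with fresh randomness. Under (P1), $Y=X(S',w)$. Under (P2), $Y=\rho(S,S')X(S',w)$, where $\rho$ is given by Lemma 3 in Appendix B. The test accepts if the mean score of the last batch is strictly below each of the other $R$ means. It computes $(R+1)L$ scores, each at cost $e^{3K}\mathrm{poly}(n)$, and it never uses $P$.

In case (a), the $R+1$ means are independent and identically distributed given $(S,w)$. The acceptance probability is therefore at most $1/(R+1)$.

For (b), we first bound the scores. Define the overlap
$$\mathrm{ov}(S,S')=\sum_v\min\{q(v|S),q(v|S')\}.$$
Under (P1), put $Z=1$, $Y^-=Y\,\mathbb 1\{Y\le e^KP(w)\}$ and $Y^+=Y$. Under (P2), put $Z=Z(S)$ and
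$$Y^-=q^\circ(w|S')\,\mathbb 1\{\mathrm{ov}(S,S')\ge e^{-3K}\},\qquad Y^+=256\,q(w|S').$$
In both cases, each score satisfies $Y^-\le Y/Z\le Y^+$ except with probability $2^{-n}$. The factor $Z$ is common to all scores. Moreover,
$$0\le Y^-\le e^KP(w),\qquad \mathbb E_{S'\sim\mu'}Y^+\le256M'(w).$$

Next, give each pair $(S,w)$ the weight $\nu(S,w)=\mu(S)q^\circ(w|S)$. This is at most the probability that the test draws the pair, and its marginal on $w$ is $M^\circ$. We consider only pairs of positive weight. Put $y(S,w)=\mathbb E_{S'\sim\mu}Y^-$, and call the pair *regular* if
$$M^\circ(w)\ge e^{-K}P(w)\quad\text{and}\quad y(S,w)\ge M^\circ(w)/2 .$$

Pairs that fail the first condition have total weight at most $e^{-K}$. Under (P1) the second condition always holds, since $y(S,w)=M^\circ(w)$. Under (P2), the indicator of its failure is at most $2(M^\circ(w)-y(S,w))/M^\circ(w)$. Hence pairs that fail only the second condition have weight at most
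$$2\,\mathbb E_{S,S'\sim\mu}\left[\mathbb 1\{\mathrm{ov}(S,S')<e^{-3K}\}\sum_w\frac{q^\circ(w|S)\,q^\circ(w|S')}{M^\circ(w)}\right],$$
where the sum is over those $w$ with $M^\circ(w)>0$ that satisfy the first condition. Each factor in the numerator is at most $e^KP(w)\le e^{2K}M^\circ(w)$. The sum is therefore at most $e^{2K}\mathrm{ov}(S,S')$, and the whole expression is at most $2e^{-K}$. Thus irregular pairs have total weight at most $3e^{-K}$.

Now fix a regular pair. Under $\mu$, the variance of $Y^-$ is at most $e^KP(w)y(S,w)$. By Chebyshev's inequality, a batch mean of $Y^-$ falls below $M^\circ(w)/4\le y(S,w)/2$ with probability at most
$$\frac{4e^KP(w)}{L\,y(S,w)}\le\frac{8e^KP(w)}{L\,M^\circ(w)}.$$
By Markov's inequality, the mean of $Y^+$ over the last batch reaches $M^\circ(w)/4$ with probability at most $2^{10}M'(w)/M^\circ(w)$. Given this pair, the test therefore accepts with probability at least
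$$1-\frac{8Re^KP(w)}{L\,M^\circ(w)}-\frac{2^{10}M'(w)}{M^\circ(w)}-(R+1)L2^{-n}.$$

Summing against $\nu$ over the regular pairs with $w\in B$, the acceptance probability is at least
$$M^\circ(B)-3e^{-K}-\frac{8Re^K}{L}-2^{10}M'(B)-(R+1)L2^{-n}.$$
Finally, $8Re^K/L\le16e^{-K}$, and $(R+1)L2^{-n}\le e^{-K}$ for large $n$. ∎

### A.3 Hypotheses respond only to their own coset

For $U\in\{\emptyset,C_0,C_1,\mathrm{all}\}$, where $\mathrm{all}=\{0,1\}^n$, define the circuit
$$V_U(v,a)=\mathbb 1\{v\in U\text{ and }a=F(v)\}.$$
The locks of the task obfuscate $V_{\mathrm{all}}$ and $V_\emptyset$. The circuits $V_{C_0}$ and $V_{C_1}$ contain the factors of $N$ and appear only in the analysis. Let $\pi_U(w)$ be the probability that the learner's predictor, with hypothesis $w$, outputs $1$ on a fresh lock $\mathcal O(V_U)$.

**Lemma 2.** *Let Assumption 1 hold. Fix $b$, and let $w$ be the output of any efficient learner on the task $D_{F,b}$. If $U\cap C_b=U'\cap C_b$, then $|\pi_U(w)-\pi_{U'}(w)|\le1/n$ except with negligible probability over $N,\theta,F,S$ and $w$.*

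*Proof.* Let $\mathrm{Exp}(U_1,U_2)$ be the experiment that outputs $N$, a dataset $S\sim D_{F,b}^m$, a batch of $n^3$ independent obfuscations of $V_{U_1}$, and a similar batch for $V_{U_2}$. We first show that efficient circuits have negligible advantage in distinguishing it from $\mathrm{Exp}(U_1\cap C_b,U_2\cap C_b)$.

Draw an independent Blum modulus $N'$ of length $k$. Let $J$ be the set of integers in $(0,N'/2)$ whose Jacobi symbol modulo $N'$ is $1$. Membership in $J$ is efficiently decidable from $N'$. Every element of $\mathrm{QR}_{N'}$ has exactly two square roots of Jacobi symbol $1$, and they are negatives of each other. Hence squaring is a bijection from $J$ to $\mathrm{QR}_{N'}$.

Draw $\Delta$ uniformly from $J$, regard it as a $k$-bit string, and put $t=\Delta^2\bmod N'$. Let $g(v)=0^k$ for $v\in C_b$, and $g(v)=\Delta$ otherwise. We modify the circuits obfuscated in the experiment, including those in $S$, in four steps.

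1. Draw one obfuscation of the circuit $\Phi_0$ of Lemma 4, which computes $F$. Let every circuit call this shared subroutine in place of $F$. No function changes, so the security of $\mathcal O$ applies to each of the polynomially many outer obfuscations in turn.

2. Replace the subroutine by an obfuscation of $\Phi_{2^n}$, which computes $F\oplus g$. The rest of the experiment uses $F$ only through the subroutine, and $g$ is independent of $F$. Lemma 4 therefore applies.

3. Restore every key circuit to the original $H_c$. Its function is unchanged, because it evaluates $F\oplus g$ only on $C_b$. Replace the lock circuit for each set $U$ by the circuit that accepts $(v,a)$ exactly when one of the following holds:
   - $v\in U\cap C_b$ and $a=F(v)$;
   - $v\in U\setminus C_b$, and $s=a\oplus F(v)$ satisfies $s\in J$ and $s^2\equiv t\pmod{N'}$.

   The conditions on $s$ say exactly that $s=\Delta$. Again no function changes, and the security of $\mathcal O$ applies.

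4. The experiment now uses only $(N',t)$, and neither $\Delta$ nor the factors of $N'$. Replace $t$ by $-t$. Since $2^{k^\alpha}\ge n^{\log_2n}$, quadratic residuosity at length $k$ makes this change indistinguishable to efficient circuits.

Since $-t$ is not a square, the second case in step 3 no longer occurs. The lock circuit for $U$ now computes the same function as $V_{U\cap C_b}$, and we replace it by that circuit using the security of $\mathcal O$ once more. The resulting experiment depends on $U_1,U_2$ only through their intersections with $C_b$. Applying the same steps to $\mathrm{Exp}(U_1\cap C_b,U_2\cap C_b)$ leads to the same experiment, which proves the claim.

It follows that $\mathrm{Exp}(U,U)$ and $\mathrm{Exp}(U,U')$ are indistinguishable. Consider the following efficient distinguisher. It simulates meta-training from $N$, runs the learner on $S$, and measures how often the predictor outputs $1$ on each batch. It accepts if the two frequencies differ by more than $1/(2n)$.

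By Hoeffding's inequality, both frequencies are within $1/(4n)$ of their means except with probability $4e^{-n/8}$. The distinguisher thus accepts $\mathrm{Exp}(U,U)$ with probability at most $4e^{-n/8}$. It accepts $\mathrm{Exp}(U,U')$ with probability at least
$$\Pr\big[|\pi_U(w)-\pi_{U'}(w)|>1/n\big]-4e^{-n/8}.$$
These two probabilities differ negligibly, which proves the lemma. ∎

### A.4 Combining the two lemmas

Condition on $N$, the meta-training, $F$, $b$ and $P$. Let $\mu=D_{F,b}^m$ and $\mu'=D_{F,1-b}^m$. Both come from tasks of the environment, so the routine $X$ is correct on both. Let $M^\circ,M'$ be as in Lemma 1, let $M=\mathbb E_{S\sim\mu}\,q(\cdot|S)$, and define
$$A=\{w:\pi_{\mathrm{all}}(w)-\pi_\emptyset(w)>2/n\},\qquad B=\{w:\pi_{C_b}(w)-\pi_\emptyset(w)>1/n\}.$$
Below, $\mathbb E$ averages over the conditioning.

Lemma 2, for the bit $b$ and the sets $\mathrm{all}$ and $C_b$, shows that $\mathbb E\,M(A\setminus B)$ is negligible. The same lemma, for the bit $1-b$ and the sets $C_b$ and $\emptyset$, shows that $\mathbb E\,M'(B)$ is negligible.

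We now build a distinguisher for quadratic residuosity at length $n$. On input $(N,t')$, it simulates meta-training, draws $F$ and $b$, and runs the test of Lemma 1. It generates the datasets from $\mu$ honestly. For the second source, it builds each key from
$$c=(-1)^b\,t'u^2\bmod N,$$
with a fresh uniform $u\in\mathbb Z_N^*$. This source is $\mu$ when $t'\in C_0$, and $\mu'$ when $t'\in C_1$.

The distinguisher uses neither $P$ nor the factors of $N$. Its size is $e^{7K}\mathrm{poly}(n)\le2^{n^\alpha}$ for large $n$. Assumption 1 and Lemma 1 give
$$\mathbb E\,M^\circ(B)\le2^{10}\,\mathbb E\,M'(B)+21e^{-K}+2^{-n^\alpha}.$$
Since $M^\circ(A)\le M^\circ(B)+M(A\setminus B)$, it follows that $\mathbb E\,M^\circ(A)$ is negligible. By Markov's inequality, $q^\circ(A|S)\le1/n$ except with negligible probability. On this event, (3) gives
$$q(A|S)\le\frac1n+\frac{\overline{\mathrm{KL}}(S;P)+1}{K}.$$

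The error of $w$ on a random lock is $(1-\pi_{\mathrm{all}}(w)+\pi_\emptyset(w))/2$. Every $w\notin A$ therefore has true error at least $(1-1/k)(1/2-1/n)$. Consequently,
$$\mathrm{err}_D(q)\ge\frac12-\frac1{2k}-\frac1n-\frac{q(A|S)}2\ge\frac12-\frac1{2k}-\frac3{2n}-\frac1{2K}-\frac{\overline{\mathrm{KL}}(S;P)}{2K}.$$
For large $n$ we have $3/n+1/K\le1/k$. Substituting $K=n^\alpha/20$ proves (2). ∎

## Appendix B: Auxiliary lemmas

**Lemma 3.** *Under (P2), a randomised circuit of size $e^{3K}\mathrm{poly}(n)$ computes a number $\rho(S,S')\ge0$ with the following properties, except with probability $2^{-n}$ for large $n$.*

- *If $\rho>0$, then $Z(S)/Z(S')\le\rho\le128\,Z(S)/Z(S')$.*
- *If $\mathrm{ov}(S,S')\ge e^{-3K}$, then $\rho>0$.*

*Proof.* Write $q,q',Z,Z'$ for the two posteriors and their normalising constants. The outputs of $X$ have polynomial length. The common support of $q$ and $q'$ is therefore partitioned into $G=\mathrm{poly}(n)$ efficiently decidable sets
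$$E_j=\{v:2^j\le X(S',v)/X(S,v)<2^{j+1}\}.$$
Summing $X(S,\cdot)$ and $X(S',\cdot)$ over a non-empty $E_j$ and using (P2) gives
$$\frac{Z}{2Z'}\le\frac{q'(E_j)}{2^jq(E_j)}\le\frac{4Z}{Z'}.\tag{4}$$

Put $\tau=e^{-3K}/G$. Draw $\lceil100n/\tau\rceil$ samples from each posterior, and let $f_j,f_j'$ be the frequencies of $E_j$. By Chernoff's inequality, the following hold for both posteriors, except with probability $4Ge^{-3n}\le2^{-n}$. Every set of mass at least $\tau/4$ has frequency within a factor $2$ of its mass, and every other set has frequency below $\tau/2$.

Take the first $j$ with $f_j,f_j'\ge\tau/2$, and return $\rho=8f_j'/(2^jf_j)$. Return $0$ if there is no such $j$. For a selected $j$, the ratio $f_j'/f_j$ is within a factor $4$ of $q'(E_j)/q(E_j)$, so (4) gives the first property. If the overlap is at least $e^{-3K}$, some $E_j$ has mass at least $\tau$ under both posteriors, which gives the second. ∎

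The next lemma is a standard puncturing argument [15, 16].

**Lemma 4.** *Let Assumption 1 hold. Let $g:\{0,1\}^n\to\{0,1\}^k$ be a polynomial-size circuit chosen independently of $F$. For $0\le j\le2^n$, let $\Phi_j(v)$ equal $F(v)\oplus g(v)$ if $v<j$, and $F(v)$ otherwise. With suitable polynomial padding, efficient circuits distinguish $\mathcal O(\Phi_0)$ from $\mathcal O(\Phi_{2^n})$ with advantage at most $4\cdot2^{-n}$.*

*Proof.* We pass from $\mathcal O(\Phi_j)$ to $\mathcal O(\Phi_{j+1})$ in four steps.

1. Replace $\Phi_j$ by an equivalent circuit that uses the key punctured at $j$ and has its output $F(j)$ at $j$ hard-wired.
2. Replace the hard-wired value by a uniform string. This has the same distribution as a uniform string XORed with $g(j)$.
3. Replace that value by $F(j)\oplus g(j)$.
4. Replace the resulting circuit by the equivalent circuit $\Phi_{j+1}$.

Steps 1 and 4 use the security of $\mathcal O$, and steps 2 and 3 use that of $F$. Each costs at most $2^{-2n}$. Summing over the $2^n$ values of $j$ proves the lemma. ∎

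## Appendix C: Proof of Theorem 3

**The environment.** A *flag* $\varphi$ is a point of the projective plane over $\mathbb F_r$ together with a line through it. It is represented by non-zero vectors $x,y\in\mathbb F_r^3$ with $\langle x,y\rangle=0$. A random encoding of $\varphi$ is $(g_1^{sx},g_2^{ty})\in\mathbb G_1^3\times\mathbb G_2^3$, with $s,t$ uniform in $\mathbb F_r^*$.

A task $D_\varphi$ is indexed by a uniform flag and has a uniform label. Positive examples are random encodings of $\varphi$. Negative examples are random encodings of a fresh uniform flag other than $\varphi$. Dropping the exclusion of $\varphi$ changes an example by less than $2^{-n}$ in total variation, so we drop it in the lower-bound.

**The implicit learner.** It takes the $\mathbb G_1$ part of a positive example and raises it to a uniform non-zero power, obtaining $w$. On an example with $\mathbb G_2$ part $\gamma$, it predicts $1$ if $\prod_ie(w_i,\gamma_i)=1$.

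The posterior is uniform over the encodings of the point of $\varphi$. It depends only on the task, so we take it as the prior. All positive examples are accepted. A negative example is accepted only if its line contains that point, which has probability at most $(r+1)/(r^2+r+1)<1/r$. This proves (i).

**Neighbouring tasks.** Let $M_\varphi$ and $M^\circ_\varphi$ be the averages of $q(\cdot|S)$ and $q^\circ(\cdot|S)$ over $S\sim D_\varphi^m$, using the prior assigned to $\varphi$. Put $\Lambda=2^{10}$ and
$$\eta_\varphi=1-\sum_wM^\circ_\varphi(w),\qquad d(\varphi,\varphi')=\max_B\big[M^\circ_\varphi(B)-\Lambda M_{\varphi'}(B)\big].$$
For every set $B$,
$$M_\varphi(B)\le\Lambda M_{\varphi'}(B)+\eta_\varphi+d(\varphi,\varphi').\tag{5}$$

Let $\varphi$ be uniform, and obtain $\varphi'$ by resampling its point uniformly on its line. We claim that $\mathbb E\,d(\varphi,\varphi')$ is negligible.

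Given a challenge $(g_1^a,g_1^s,g_1^z)$, draw a uniform line $y$ and a basis $x_1,x_2$ of $y^\perp$. From the challenge we can compute encodings of the points $x_1+ax_2$ and $sx_1+zx_2$. Up to $O(1/r)$ in total variation, the first point is uniform on the line. Up to the same error, the second equals the first if $z=as$, and is an independent uniform point of the line if $z$ is uniform.

Raising these encodings to random powers generates positive examples for both flags. Negative examples and meta-training can be simulated directly. Running the test of Lemma 1 and applying Assumption 2 gives
$$\mathbb E\,d(\varphi,\varphi')\le21e^{-K}+2^{-n^\alpha}+O(1/r).$$
Exchanging $\mathbb G_1$ and $\mathbb G_2$ proves the same claim when the line is resampled through the point.

**A chain of three moves.** Start from a uniform flag $\varphi_0$. Resample its point to get $\varphi_1$, then the line to get $\varphi_2$, and then the point to get $\varphi_3$. Each $\varphi_i$ is uniform.

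Two distinct lines meet in exactly one point. Given $\varphi_0$, the line of $\varphi_2$ is therefore the original line with probability $1/(r+1)$, and is otherwise uniform among the other lines. Hence $(\varphi_0,\varphi_3)$ is within $O(1/r)$ of an independent pair.

Put $\epsilon=\Lambda^{-3}/8$ and $B_\varphi=\{w:\mathrm{err}_{D_\varphi}(w)\le\epsilon\}$. Fix $(\theta,w)$. Let $\beta(\varphi)$ be the probability that the predictor accepts a random encoding of $\varphi$, and let $\bar\beta$ be its mean over flags. The error on $D_\varphi$ is $(1-\beta(\varphi)+\bar\beta)/2$. Thus $w\in B_\varphi$ requires $\bar\beta\le2\epsilon$ and $\beta(\varphi)\ge1-2\epsilon$. By Markov's inequality, this holds for at most a fraction $4\epsilon$ of the flags. Therefore
$$\mathbb E\,M_{\varphi_3}(B_{\varphi_0})\le4\epsilon+o(1).$$

The expected error of the learner tends to zero, so $\mathbb E\,M_{\varphi_0}(B_{\varphi_0})\to1$. Applying (5) to the three moves with $B=B_{\varphi_0}$ gives
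$$1-o(1)\le4\epsilon\Lambda^3+(1+\Lambda+\Lambda^2)\,\mathbb E\,\eta_\varphi .$$
Since $4\epsilon\Lambda^3=1/2$, the expectation $\mathbb E\,\eta_\varphi$ is bounded below by a positive constant for large $n$. By (3), $\mathbb E\,\overline{\mathrm{KL}}\ge K\,\mathbb E\,\eta_\varphi-1=\Omega(n^\alpha)$. ∎

## Appendix D: Proof of Proposition 1

**(a)** Draw $L$ hypotheses from $P$, and output the first one with the smallest training error. To estimate $q(w|S)$, put $w$ at a uniform position in a list of length $L$, and fill the other positions with draws from $P$. Return $X=LP(w)$ if the position of $w$ is selected, and $X=0$ otherwise. Summing over positions shows that $\mathbb EX=q(w|S)$. Since $X\le LP(w)$, we have $\overline{\mathrm{KL}}\le\ln L$.

Let $E=\{w:\mathrm{err}_S(w)\le2\,\mathrm{err}_S(Q)\}$. Markov's inequality gives $Q(E)\ge1/2$. Data processing gives
$$\mathrm{KL}[Q\|P]\ge Q(E)\ln\frac1{P(E)}-\ln2,$$
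so $P(E)\ge e^{-2\mathrm{KL}[Q\|P]}/4$. The list misses $E$ with probability at most $e^{-LP(E)}$, which proves the error bound.

**(b)** Write the sampler as $w=G(z)$, with $z$ uniform in $\{0,1\}^d$. Stockmeyer's theorem [27] places the approximation of the number of satisfying assignments of a circuit, to within a factor $1+1/\mathrm{poly}$, in the polynomial hierarchy. If $\mathsf P=\mathsf{NP}$, this approximation is computable in polynomial time.

Return $X=0$ if $w$ has no preimage. Otherwise, sample $z\in G^{-1}(w)$ one bit at a time, using approximate counts of the preimages that extend each prefix. The branching probabilities can be chosen as known dyadic numbers, each at least $e^{-1/d}$ times the corresponding probability for a uniform preimage. Their product $r(z|w)$ is then at least $e^{-1}/|G^{-1}(w)|$ for every preimage.

Return $X=2^{-d}/r(z|w)$. Then $\mathbb EX=2^{-d}|G^{-1}(w)|=q(w|S)$ and $X\le e\,q(w|S)$. Substituting into (1) gives $\overline{\mathrm{KL}}(S;P)\le\mathrm{KL}[q(\cdot|S)\|P]+1$. ∎
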